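# Target encoding without leakage and without ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** CatBoost avoids target leakage by ordering the training examples and encoding each one from its predecessors. We ask whether an order is needed and what it costs. For independent targets with finitely many values, call an encoding *leak-free* if tests of exact level on fresh targets keep their levels, and are independent, on the training targets. Every ordered encoding is leak-free, even if its order is adaptive. We show that ordering is optimal for logloss but not for discrete decisions. For a category with $n$ examples, any nontrivial finite decision problem, and any bounded, continuous, positive prior density, the optimal leak-free regret is asymptotically exactly $\ln 2$ times the optimal ordered regret. Larger gaps also occur. The leave-one-out labels of a suitable linear classifier are leak-free and contain at most $d$ mistakes on separable data in $\mathbb R^d$, where ordering can force $\Omega(d\log(n/d))$. When choosing between two well-separated finite families of models, with enough data to learn them, a leak-free encoding misinforms $O(\log n)$ examples in expectation, where ordering can force $\Omega(n)$.

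## 1 Introduction

Many learning pipelines compute features from the training targets. Standard examples are target statistics (TS) for categorical features [2] and first-level predictions in stacking. Such a feature can reveal the target of its own row, and the training loss then says little about the test loss. Prokhorenkova et al. [1] asked for features that behave alike on training and test examples (their property P1) and that use all the data (P2). They showed that leave-one-out TS can leak completely. They therefore based CatBoost on the *ordering principle*: each example may use only the targets that precede it in a permutation.

The principle has a cost, because early examples get poor statistics. This cost may look unavoidable. Without an order, examples use one another's targets in a cycle, along which a target could return to its own row.

We show that cycles can be both harmless and useful. Section 3 isolates an exact joint guarantee that ordering provides and calls any encoder with this guarantee leak-free. We then compare the best ordered encoder with the best leak-free one.

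| Task and criterion | Ordered | Leak-free |
|---|---|---|
| Probability forecasts: logloss (Theorem 1) | optimal | no gain |
| Finitely many decisions in one category, regular prior: Bayes regret (Theorem 2) | $\sim\kappa\ln n$ | $\sim(\ln 2)\,\kappa\ln n$ |
| Separable data in $\mathbb R^d$: mistakes (Theorem 3) | $\Omega(d\log(n/d))$ in the worst case | at most $d$ |
| Two separated families of models, enough data to learn: wrong choices (Theorem 4) | $\Omega(n)$ in the worst case | $O(\log n)$ |

The assumptions in the table concern accuracy only. Our encoders are leak-free for all laws of independent targets, and the lower bounds for ordering allow random and adaptive orders.

## 2 Background

We observe examples $(\mathbf x_k,y_k)$, $k=1,\dots,n$, and treat the features as fixed. The targets take values in a finite set $\mathcal Y$ and are independent, with $y_k\sim P_k$. When the $P_k$ depend on a random parameter, independence is conditional on it.

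An *encoder* is a randomized map from $\mathbf y=(y_1,\dots,y_n)$ to *codes* $z_1,\dots,z_n$. It may use all the features. The code $z_k$ is the value stored in row $k$. For a categorical feature $x$, the ordered TS of [1] is

$$
z_k=\frac{\sum_{j\prec k}\mathbb 1\{x_j=x_k\}\,y_j+ap}{\sum_{j\prec k}\mathbb 1\{x_j=x_k\}+a},\tag{1}
$$

where $\prec$ is a random order, $a>0$, and $p$ is a prior mean.

More generally, an encoder is *ordered* if it repeatedly chooses a new example, assigns its code, and only then reads its target. Both choices may depend on the features, on the targets already read, and on independent randomness. This includes (1) and holdout TS. Below, $C$ and $c$ denote positive constants that do not depend on $n$.

## 3 Leak-free encoders

### 3.1 Related work on leakage

Ordering underlies prequential statistics [3] and progressive validation [4], whose guarantees come from martingale arguments. Hernández [5] studies a different optimality question for TS, namely which estimate to use for a category.

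Condition (3) below is known in the foundations of physics. It defines logically consistent classical processes without a causal order [6, 7], following Oreshkov, Costa and Brukner [8]. That literature established that (3) has solutions that follow no order. Our contribution is to identify the condition with the absence of leakage and to determine its statistical value.

### 3.2 Definition and basic properties

The basic requirement behind P1 is that $z_k$ be independent of $y_k$. Leave-one-out TS meet this requirement and still leak, so we need a condition on all rows together.

**Definition.** An encoder is *leak-free* if, for all laws $P_1,\dots,P_n$ and all functions $\phi_k\ge0$ such that $c_k=\mathbb E_{y\sim P_k}\phi_k(y,z)$ does not depend on $z$,

$$
\mathbb E\prod_{k=1}^n\phi_k(y_k,z_k)=\prod_{k=1}^nc_k .\tag{2}
$$

To interpret this, let $\phi_k$ be the rejection probability of a test that has level exactly $c_k$ on a fresh target, whatever the code. Then (2) says that the $n$ tests reject independently, at their nominal levels, on the training targets.

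**Proposition 1.**

1. *An encoder is leak-free if and only if, for all conditional distributions $q_k(y\mid z)$,*
$$
\sum_{\mathbf y\in\mathcal Y^n}\mathbb E\prod_{k=1}^nq_k\big(y_k\mid z_k(\mathbf y)\big)=1,\tag{3}
$$
*where the expectation is over the randomness of the encoder.*
2. *For a leak-free encoder, $z_k$ is independent of $y_k$. For any losses $L_k(y,z)\in[0,1]$, with $\bar L_k(z)=\mathbb E_{y\sim P_k}L_k(y,z)$, and any $t>0$,*
$$
\Pr\Big(\frac1n\sum_k\big(\bar L_k(z_k)-L_k(y_k,z_k)\big)\ge t\Big)\le e^{-2nt^2}.
$$
3. *Ordered encoders are leak-free. The property is preserved by mixtures and by independent randomized transformations of the individual codes. It is also preserved by encoding two disjoint groups in turn, where the second encoder may depend on the targets of the first group.*

Thus a leak-free training set obeys Hoeffding's inequality with the same constant as a test set. Leave-one-out TS fail (3) already for two examples in one category with binary targets. If $q_k$ puts all its mass on the target revealed by $z_k$, the sum equals 2.

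### 3.3 Probability forecasts

For estimating probabilities, the choice made in CatBoost cannot be improved.

**Theorem 1.**

1. *Take any leak-free encoder and forecasts $q_k(\cdot\mid z_k)$. For every fixed order there are ordered forecasts whose total logloss, on every $\mathbf y$, is at most $\mathbb E\sum_k-\ln q_k(y_k\mid z_k(\mathbf y))$.*
2. *If $\mathcal Y=\{0,1\}$ and the category means are independent with law $\mathrm{Beta}(ap,a(1-p))$, then (1) minimizes expected logloss among all leak-free encoders.*
3. *For one category with $\mathcal Y=\{0,1\}$, whose mean $\theta$ has a bounded prior density, the optimal leak-free value of $\mathbb E\sum_k(z_k-\theta)^2$ is $(\mathbb E[\theta(1-\theta)]+o(1))\ln n$. The statistic (1) attains this rate.*

The reason is that the terms of (3) form a probability distribution, which can be factorized in any order. Appendix A proves Proposition 1 and Theorem 1.

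## 4 The price of ordering and audited statistics

### 4.1 The price of ordering

A tree uses a statistic to make a discrete decision, such as the side of a split. Consider one category whose $n$ targets are i.i.d. with law $\theta$. Codes belong to a finite set of decisions, with loss $L(y,a)$ and risk $L(\theta,a)=\mathbb E_{y\sim\theta}L(y,a)$. The *regret* of an encoder is

$$
\mathbb E\sum_{k=1}^n\Big(L(y_k,z_k)-\min_aL(\theta,a)\Big).
$$

For a leak-free encoder we may replace $L(y_k,z_k)$ by $L(\theta,z_k)$. So regret measures the quality of the codes on fresh targets. Let $R_n^{\rm ord}$ and $R_n^{\rm lf}$ be the least regret, averaged over a prior on $\theta$, of ordered and of leak-free encoders.

**Theorem 2.** *Suppose that no single decision is optimal for all $\theta$. Let the prior have a bounded density $\pi$ that is continuous and positive in the interior of the simplex. Then there is $\kappa>0$ such that*

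$$
R_n^{\rm ord}=(1+o(1))\,\kappa\ln n,\qquad R_n^{\rm lf}=(\ln2+o(1))\,\kappa\ln n .
$$

*The second rate is attained by an encoder that does not depend on the prior. For binary targets and zero-one loss, $\kappa=\pi(1/2)/4$.*

So about 31% of the regret of ordering can be removed without any leakage, and no more. This fraction does not depend on the loss, the number of classes, or the prior. The full proof is in Appendix B.

*Sketch of the proof.* Take two nearby laws $\theta_\pm$ with different optimal decisions. In (3), let each target follow the law for which its code is right. The events "most codes favor $\theta_+$" and "most codes favor $\theta_-$" must share a total mass of 1. The mass of either event can be reduced only by examples that receive the other code, because they supply the evidence against it. The best division is one half each, which takes $\ln2$ nats of evidence. Ordering spends one nat on average. The encoder of Section 4.2 spends asymptotically just what is needed. $\square$

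### 4.2 Audited statistics

We describe the encoder for two decisions $s=\pm1$ and losses in $[0,1]$. Put $g(y)=L(y,-1)-L(y,+1)$.

**Algorithm 1: Audited statistic**

1. Split the examples into two fixed halves $D_{+1}$ and $D_{-1}$. The *default* code on $D_s$ is $s$.
2. Let $m_s$ and $v_s$ be the averages of $s\,g(y_k)$ and $g(y_k)^2$ over $D_s$. If $m_s>0$, call $s$ a *claimant* and set $\lambda_s=2m_s/(v_s+2m_s)$.
3. An *audit* of a claimant $s$ draws examples from $D_{-s}$ uniformly with replacement. It stops and succeeds when the sum of $s\,g(y)$ over the draws reaches $(\ln2)/\lambda_s$. It fails if this has not happened after $n$ draws. Let $F_s$ be its success probability given $\mathbf y$, with $F_s=0$ if $s$ is not a claimant.
4. Choose branch $s$ with probability $F_s$. In that branch, sample an audit of $s$ conditioned on success. The drawn examples keep their default code, and all others get $s$. With the remaining probability $1-F_{+1}-F_{-1}$, keep all defaults.

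Step 4 needs $F_{+1}+F_{-1}\le1$ on every dataset, and the threshold in step 3 is chosen to guarantee this. The absence of leakage follows from a general construction based on fractional subcube partitions, which Jain and Klauck [9] used in query complexity.

Fix default codes $\mathbf z^0$. A *certificate* consists of a set $S$ of examples, prescribed targets on $S$, a weight $w\ge0$, and codes $\mathbf z$ that agree with $\mathbf z^0$ on $S$. It *matches* $\mathbf y$ if $\mathbf y$ has the prescribed targets.

**Lemma 1.** *Take finitely many certificates such that, for every $\mathbf y$, the matching ones have total weight at most 1. Output the codes of each matching certificate with probability equal to its weight, and $\mathbf z^0$ otherwise. This encoder is leak-free.*

*Proof.* For one certificate, the sum of $\prod_kq_k(y_k\mid z_k)$ over matching $\mathbf y$ is $\prod_{k\in S}q_k(y_k\mid z^0_k)$, evaluated at the prescribed targets. It is unchanged if $\mathbf z$ is replaced by $\mathbf z^0$. Hence the left side of (3) is the same as for the constant encoder $\mathbf z^0$, which gives 1. $\square$

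## 5 Leave-one-out without leakage

We now give a leak-free encoder in which every example is encoded by a model fitted to all the others. Let $\mathcal Y=\{\pm1\}$ and $\mathbf x_k\in\mathbb R^d$. Draw independent standard Gaussian offsets $b_k$, and put $u_k(w)=\langle w,\mathbf x_k\rangle-b_k$. For a penalty $\Lambda>0$, let

$$
J_{\mathbf y}(w)=\tfrac12\|w\|^2+\Lambda\sum_{k=1}^n\max\{0,-y_ku_k(w)\}.
$$

Let $\hat w$ minimize $J_{\mathbf y}$, and let $\hat w^{-k}$ be the minimizer with term $k$ omitted. The code of example $k$ is

$$
z_k=\operatorname{sign}u_k(\hat w^{-k}).\tag{4}
$$

A *mistake* is an example with $z_k\ne y_k$. The data are *separable* if some $w$ has $y_k\langle w,\mathbf x_k\rangle>0$ for all $k$.

**Related work on orientations and adaptive orders.** Deterministic binary solutions of (3) correspond to unique sink orientations of the cube [10, 11]. Strictly convex quadratic programs are a known source of these orientations [12], and our proof adapts that idea. The orientations are also tied to unlabeled sample compression [13]. Ordered prediction with an adaptive order is self-directed learning [14], whose mistake bound is known not to be controlled by VC dimension [15].

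**Theorem 3.**

1. *The encoder (4) is leak-free for every $\Lambda$ chosen without the targets. One fit gives all codes: $z_k=y_k$ exactly when $y_ku_k(\hat w)>0$. If $\Lambda$ exceeds a threshold depending only on the features and offsets, the encoder makes at most $d$ mistakes on every separable labeling.*
2. *For $d=4m$ and $n=m4^\ell$, there are features in $\mathbb R^d$ and a distribution on separable labelings for which every ordered encoder makes at least $\frac d{16}\log_4\frac{4n}d$ mistakes in expectation.*
3. *For any distribution on labelings, if a leak-free encoder makes at most $\rho\in(0,n/2]$ expected mistakes, then some ordered encoder makes at most $\frac\rho2\log_2\frac{en}\rho$.*

By part 3, the gap between parts 1 and 2 is the largest possible up to a constant factor. For i.i.d. examples and fixed $\Lambda$, a training row encoded by (4) has the law of a test row encoded from $n-1$ examples. The encoder therefore meets the aims of both P1 and P2. The theorem concerns the signs only, and not the real-valued scores.

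*Sketch of the proof.* Condition (3) says that if each target is made a function of its own code, exactly one labeling is consistent. Given two consistent labelings, we compare their objectives and use strict convexity to show that they have the same minimizer. The random offsets then force the labelings to coincide. Appendix C gives the details and proves the other parts. $\square$

The result applies to the base predictors of CatBoost.

**Corollary 1.** *Suppose the targets are given by an oblivious tree of depth $D$ with known splitting features, unknown thresholds and unknown leaf labels. Then a leak-free encoder makes at most $2^D$ mistakes. Already for $D=2$ and $n=4^\ell$, every ordered encoder can be forced to make $\ell/4$ mistakes in expectation.*

## 6 Decisions about complex models

A code can also record a global choice, such as which group of features drives the target. An ordered encoder must learn this choice before using it. A leak-free encoder need only sacrifice enough examples to check it. A similar contrast between learning and checking appears in PAC verification [16].

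Let $\mathcal Y=\{\pm1\}$ and write $\langle\eta,\eta'\rangle_n=\frac1n\sum_k\eta_k\eta'_k$. Suppose the vector of target means lies in a known finite set $\Theta\subset[-1,1]^n$. This set is partitioned into $\Theta_1,\dots,\Theta_M$, with $M\ge2$. Vectors from different parts satisfy $\|\eta-\eta'\|_n^2\ge\varepsilon$, where $0<\varepsilon\le1$.

**Theorem 4.** *There are absolute constants $C,c>0$ with the following properties.*

1. *If $n\ge CM\varepsilon^{-2}\ln(n|\Theta|)$, there is a leak-free encoder such that, for every $i$ and $\eta\in\Theta_i$, the expected number of codes different from $i$ is at most $CM\varepsilon^{-2}\ln n$.*
2. *For all large $n$ there is an instance of part 1 with $M=2$ and $\varepsilon=1$ on which every ordered encoder gives at least $cn$ wrong codes in expectation, for some $\eta\in\Theta$.*

The size of $\Theta$ determines how much data is needed, but it does not enter the number of wrong codes. The encoder searches through $\Theta$, so we make no claim of computational efficiency.

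*Sketch of the proof.* Group $i$ has default code $i$ and proposes a model from $\Theta_i$ that fits its targets. The proposal is audited by estimating its correlation with the targets of the other groups. Such a test cannot reject every alternative. However, of any two conflicting proposals, the one with larger norm almost always fails, and this suffices for Lemma 1. See Appendix D. $\square$

## 7 Conclusion

Exact protection against target leakage does not require an order. Ordering is optimal for logloss. It loses a factor of $1/\ln2$ in the finite decision problems of Theorem 2, and unbounded factors in Theorems 3 and 4.

Our results concern the codes of training rows under exact validity. We have not analyzed approximate validity or the accuracy of a boosted model trained on these codes, and we report no experiments. We do not know whether every VC class has a leak-free encoder whose number of mistakes is bounded independently of $n$.

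# Appendices

## A Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Equation (3) is (2) with uniform $P_k$ and $\phi_k=|\mathcal Y|q_k$. Conversely, (3) with $q_k=P_k\phi_k/c_k$ gives (2). If some $c_k=0$, both sides of (2) vanish.

For independence, take $\phi_k(y,z)=1+\mathbb 1\{z\in B\}(\mathbb 1\{y=u\}-P_k(u))$ and all other factors equal to 1. For the tail bound, take $\phi_k=e^{\lambda(\bar L_k-L_k)}$ divided by its mean over $y\sim P_k$. That mean is at most $e^{\lambda^2/8}$ by Hoeffding's lemma. Now apply Markov's inequality with $\lambda=4t$.

For an ordered encoder, fix its randomness. Run it, drawing each target from $q_k(\cdot\mid z_k)$ when it is read. The product in (3) is the probability of generating $\mathbf y$, so the sum is 1.

Mixtures preserve (3) by linearity. A transformation of a code can be absorbed into $q_k$. For two groups, sum first over the targets of the second group. $\square$

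**Theorem 1.** Let $Q(\mathbf y)$ be the summand in (3). It is a probability distribution, and by Jensen's inequality $-\ln Q(\mathbf y)$ is at most the expected logloss of the encoder. The successive conditionals of $Q$, in any fixed order, have total logloss $-\ln Q(\mathbf y)$. This proves part 1.

Under any prior, the expected logloss is therefore at least the entropy $H(\mathbf y)$. Under the Beta prior, (1) is the true conditional probability of the next target, so it attains $H(\mathbf y)$. This proves part 2.

For part 3, the statistic (1) based on $t\ge1$ targets has squared error $\theta(1-\theta)/t+O(t^{-2})$, which gives the upper bound. The lower bound follows the classical redundancy argument [17].

Condition on $\theta\in J$, where $J\subset(0,1)$ is a closed interval of positive prior mass. Clip the codes to $J$, which can only reduce the error. With $v_J=\min_{t\in J}t(1-t)$, Taylor's formula gives $(z-\theta)^2\ge2v_J\,\mathrm{KL}(\theta\|z)$ for Bernoulli laws. By independence of $z_k$ and $y_k$ given $\theta$, and by part 1,

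$$
\mathbb E\sum_k\mathrm{KL}(\theta\|z_k)\ge H(\mathbf y)-H(\mathbf y\mid\theta)=I(\theta;\mathbf y)\ge\tfrac12\ln n-O(1).
$$

The last step holds because the density of $\theta$ is bounded, while its mean posterior variance is at most $1/(4n)$, and Gaussians maximize entropy at a given variance. So the conditional error is at least $v_J\ln n-O(1)$. Sum over a finite partition of $[\delta,1-\delta]$, then refine the partition and let $\delta\to0$. $\square$

## B Proof of Theorem 2

### B.1 The constant $\kappa$

Rescale the loss to $[0,1]$ and write $\theta g=\sum_y\theta(y)g(y)$. Delete, one at a time, each decision whose loss vector is coordinatewise at least a convex combination of the other remaining ones. Such a code can be replaced by a random one, so neither optimum changes.

At least two decisions remain, and no three loss vectors are collinear. Each difference $g$ of two loss vectors takes both signs.

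Let $\Delta\le\Delta'$ be the risk gaps from the best decision to the second and third best, with $\Delta'=\infty$ if there are only two. Let $v=\theta g^2$, where $g$ is the difference between the best two loss vectors. The differences from one loss vector to two others are linearly independent, and $\pi$ is bounded. Hence

$$
\Pr(\Delta\le u)\le Cu,\qquad\Pr(\Delta\le u,\ \Delta'\le u')\le Cuu'.\tag{5}
$$

Let $\Gamma$ be the set of interior points of the simplex with exactly two optimal decisions. It is a finite union of relatively open pieces of hyperplanes $\{\vartheta g=0\}$. It is nonempty, because a generic segment between points with different optimal decisions meets it.

For each such hyperplane, fix a vector $e$ parallel to the simplex with $eg=1$, and write $\theta=\vartheta+se$. Normalize volume on the hyperplane so that $d\theta=d\vartheta\,ds$. Put $d\nu=\pi\,d\vartheta$ on $\Gamma$, and

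$$
\kappa=\tfrac12\int_\Gamma v\,d\nu>0.
$$

For binary zero-one loss, $v=1$ and $\nu$ is a point mass of size $\pi(1/2)/2$, so $\kappa=\pi(1/2)/4$.

Triple ties and the boundary of the simplex have measure zero in each hyperplane. Bounded convergence on both sides of $\Gamma$ therefore gives $\mathbb E[v;\Delta\le u]=(4\kappa+o(1))u$ as $u\to0$. Integrating by parts,

$$
\mathbb E\Big[\frac v{2\Delta};\ \Delta\ge n^{-1/2}\Big]=(\kappa+o(1))\ln n.\tag{6}
$$

For the lower bounds we use a second system of coordinates,

$$
\theta_{\vartheta,s}(y)=\vartheta(y)\big(1+s\,g(y)/v(\vartheta)\big).
$$

Fix a compact set $K\subset\Gamma$. The direction $\vartheta(y)g(y)/v(\vartheta)$ is smooth and transversal to $\Gamma$, and $\theta_{\vartheta,s}\,g=s$. So for $\vartheta\in K$ and small $|s|$, this parametrization is injective and $\Delta=|s|$. Uniformly on $K$ as $s\to0$, the prior equals $(1+o(1))\,d\nu\,ds$, and a second-order expansion gives

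$$
\mathrm{KL}(\theta_{\vartheta,s}\,\|\,\theta_{\vartheta,-s})=(1+o(1))\,2s^2/v(\vartheta).\tag{7}
$$

### B.2 Ordered encoders

Given $\theta$, the targets read in any adaptive order are i.i.d. Thus $R_n^{\rm ord}=\sum_{t<n}r_t$, where $r_t$ is the least Bayes excess risk of a decision based on $t$ targets. We show that $tr_t\to\kappa$. Let $\Phi$ be the normal distribution function, and recall that $\int_0^\infty u\,\Phi(-u/\sqrt v)\,du=v/4$.

For the upper bound, use the *empirical rule*, which picks the decision with least loss so far. Suppose $a$ is optimal, and let $g=L(\cdot,b)-L(\cdot,a)$ have mean $s=u/\sqrt t$. The rule picks $b$ only if the sample mean of $g$ is nonpositive. That event has probability at most $e^{-u^2/2}$, and the probability tends to $\Phi(-u/\sqrt v)$ by the central limit theorem.

Apply dominated convergence in the coordinates $\theta=\vartheta+se$ and sum over ordered pairs $(a,b)$. This gives $\limsup tr_t\le2\int_\Gamma(v/4)\,d\nu=\kappa$.

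For the lower bound, pair the laws $\theta_{\vartheta,\pm u/\sqrt t}$. Under the first, the log-likelihood ratio of $t$ targets converges to $N(2u^2/v,4u^2/v)$, and the second case is symmetric. By the Neyman–Pearson lemma, the two probabilities of a wrong decision sum to at least $2\Phi(-u/\sqrt v)-o(1)$. Fatou's lemma gives $\liminf tr_t\ge\frac12\int_Kv\,d\nu$. Let $K$ increase to $\Gamma$.

Summing the bound $se^{-ts^2/2}$ over $t<n$ also shows that the regret of the empirical rule at a fixed $\theta$ is at most

$$
C\min\{\sqrt n,1/\Delta\}.\tag{8}
$$

### B.3 Lower bound for leak-free encoders

We use a change of measure as in bandit lower bounds [18]. Here (3) takes the place of the sequential structure.

Fix $\vartheta\in K$ and $n^{-1/2}\ln n\le s\le1/\ln n$. Let $\theta_\pm=\theta_{\vartheta,\pm s}$ have optimal decisions $a_\pm$. Let $\mathbb P_\pm$ be the joint law of targets and codes under $\theta_\pm$, and let $N_\pm$ be the expected number of codes different from $a_\pm$ under $\mathbb P_\pm$. The regret at $\theta_\pm$ is at least $sN_\pm$. We claim that

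$$
N_++N_-\ge(\ln2-o(1))\,v/s^2,\tag{9}
$$

where $v=v(\vartheta)$, uniformly in $\vartheta$, $s$ and the encoder. We may assume $N_++N_-\le v/s^2\le n/\ln^2n$.

Set $q(\cdot\mid a_+)=\theta_+$, and $q(\cdot\mid z)=\theta_-$ for $z\ne a_+$. By (3),

$$
\mathbb Q(\mathbf y,\mathbf z)=\Pr(\mathbf z\mid\mathbf y)\prod_kq(y_k\mid z_k)
$$

is a probability distribution. Since $z_k$ is independent of $y_k$ under $\mathbb P_\pm$,

$$
\mathrm{KL}(\mathbb P_\pm\|\mathbb Q)\le N_\pm\,\mathrm{KL}(\theta_\pm\|\theta_\mp).
$$

Let $E$ be the event that more than half of the codes equal $a_+$. By Markov's inequality, $\mathbb P_+(E^c)$ and $\mathbb P_-(E)$ are at most $\delta=2/\ln^2n$. Let $h$ be the binary entropy in nats. The data processing inequality gives

$$
\mathrm{KL}(\mathbb P_+\|\mathbb Q)+\mathrm{KL}(\mathbb P_-\|\mathbb Q)\ge(1-\delta)\ln\frac1{\mathbb Q(E)\,\mathbb Q(E^c)}-2h(\delta)\ge\ln4-o(1).
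$$

With (7), this proves (9). Multiply (9) by $s$ and integrate over $s$ and $K$. We obtain

$$
R_n^{\rm lf}\ge(\ln2-o(1))\cdot\tfrac12\ln n\int_Kv\,d\nu .
$$

Now let $K$ increase to $\Gamma$.

### B.4 Upper bound for leak-free encoders

**Proposition 2.** *For $n\ge2$, Algorithm 1 is well defined and leak-free. Let $\mu=|\theta g|>0$, $v=\theta g^2$ and $0<\epsilon\le1/2$. Its regret at $\theta$ is at most*

$$
\frac{v\ln2}{2(1-\epsilon)^2\mu}+5+3n\mu\,e^{-n\epsilon^2\mu^2/6}.\tag{10}
$$

*Proof.* Lemma 2 below shows that $F_{+1}+F_{-1}\le1$. A successful audit of $s$ with $t$ draws defines a certificate. Its set consists of $D_s$ and the drawn examples, and its weight is $|D_{-s}|^{-t}$. The targets on this set determine both that $s$ is a claimant and that the audit succeeds at draw $t$. All these examples keep their default codes, so Lemma 1 applies.

By symmetry assume $\theta g=\mu$. The regret is $\mu$ times the expected number of codes $-1$. Each half has at least $n/3$ examples. By Hoeffding's inequality, except with probability $3e^{-n\epsilon^2\mu^2/6}$,

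$$
m_{+1}\ge(1-\epsilon)\mu,\qquad-m_{-1}\ge(1-\epsilon)\mu,\qquad v_{+1}\le v+\epsilon\mu .
$$

On this event $+1$ is the only claimant, and its threshold is

$$
T=(\ln2)\Big(1+\frac{v_{+1}}{2m_{+1}}\Big)\le\frac{v\ln2}{2(1-\epsilon)\mu}+\tfrac32\ln2 .
$$

Let $\tau$ be the duration of its audit if the number of draws were unlimited. There are at most $\tau$ wrong codes, including when $\tau>n$ and the audit fails. Wald's identity gives $\mathbb E[\tau\mid\mathbf y]\le(T+1)/((1-\epsilon)\mu)$. Outside the event there are at most $n$ wrong codes. Adding the two contributions gives (10). $\square$

**Lemma 2.** *For every $\mathbf y$, we have $F_{+1}+F_{-1}\le1$.*

*Proof.* We may assume that both decisions are claimants. For $|x|\le\lambda<1$ we have $e^x\le1+x+x^2/(2(1-\lambda))$. So the average of $e^{-\lambda_ss\,g(y_k)}$ over $D_s$ is at most

$$
1-\lambda_sm_s+\frac{\lambda_s^2v_s}{2(1-\lambda_s)}=1 .
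$$

During an audit of $-s$, the exponential of $\lambda_s$ times the running sum is therefore a nonnegative supermartingale. The maximal inequality gives $F_{-s}\le2^{-\lambda_s/\lambda_{-s}}$.

It remains to show that $2^{-r}+2^{-1/r}\le1$ for $r>0$. With $x=2^{-r}$, this reads $\ln x\,\ln(1-x)\le\ln^22$. The left side is symmetric about $1/2$, and its derivative has the sign of $(1-x)\ln(1-x)-x\ln x$. That function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Hence the maximum is at $x=1/2$. $\square$

**More than two decisions.** Encode the first $\lceil\ln^3n\rceil$ examples by the empirical rule. By B.2, this costs $O(\ln\ln n)$. Put $\xi=(\ln n)^{-1/2}$. Call a decision a *candidate* if its average loss on these examples is within $\xi$ of the smallest. Encode the remaining examples as follows.

- With one candidate, give it to all of them.
- With two candidates, run Algorithm 1 on that pair.
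- With three or more, restart the empirical rule.

This encoder is leak-free by Proposition 1, and it does not use the prior.

Except with probability $Ce^{-(\ln n)^2/2}$, all initial averages are within $\xi/2$ of their means. The exceptional event contributes $o(1)$ to the regret. Otherwise the best decision is a candidate, and every candidate has gap at most $2\xi$. We consider two cases.

Suppose first that $\Delta'\le2\xi$. Each branch obeys (8). For Algorithm 1, this follows from (10) and the trivial bound $n\mu$. By (5), this case contributes at most $C\xi\ln n=o(\ln n)$.

Suppose next that $\Delta'>2\xi$. Either the remaining regret is zero, or Algorithm 1 runs on the best two decisions and $\mu=\Delta$. The region $\Delta<n^{-1/2}$ contributes $O(1)$, by (5) and the bound $n\Delta$. On the rest, the last term of (10) is at most $C_\epsilon/(n\Delta^3)$, which also integrates to $O(1)$ by (5). By (6), the first term contributes

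$$
\frac{\ln2}{(1-\epsilon)^2}\,(\kappa+o(1))\ln n .
$$

Letting $\epsilon\to0$ completes the proof of Theorem 2. $\square$

## C Proofs of Theorem 3 and Corollary 1

### C.1 The leave-one-out encoder

Almost surely the offsets have two properties, and we fix such offsets.

- **(a)** For every $w$, the vectors $\mathbf x_k$ with $u_k(w)=0$ are linearly independent. A linear relation among them would force the same relation among the $b_k$, and there are finitely many subsets to consider.
- **(b)** For all $k$ and $\mathbf y$, we have $u_k(\hat w^{-k})\ne0$. For fixed $\Lambda$, this holds because $\hat w^{-k}$ does not depend on $b_k$.

The threshold in part 1 depends on the offsets, so we should say how $\Lambda$ may be chosen. It is either fixed before the offsets are drawn, or selected afterwards from a fixed countable set, such as the rationals. In both cases (b) holds almost surely. Part 1 is claimed for these choices only. An arbitrary real penalty tuned to the offsets could create a tie in (4).

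If $y_ku_k(\hat w^{-k})>0$, then $\hat w^{-k}$ also minimizes $J_{\mathbf y}$. If $y_ku_k(\hat w)>0$, then term $k$ vanishes near $\hat w$, so $\hat w=\hat w^{-k}$ by convexity. Thus $z_k=y_k$ exactly when $y_ku_k(\hat w)>0$.

Every conditional distribution $q_k$ is a mixture of maps $f_k:\{\pm1\}\to\{\pm1\}$. So (3) holds if, for every $(f_1,\dots,f_n)$, exactly one $\mathbf y$ solves $y_k=f_k(z_k(\mathbf y))$ for all $k$. Lemma 3 below gives at most one solution. For uniformly random maps, the expected number of solutions is $2^n\cdot2^{-n}=1$. Hence there is always exactly one, and the encoder is leak-free.

For separable $\mathbf y$, the constraints $y_ku_k(w)\ge0$ are feasible, as we see by scaling a separating vector. Their minimum-norm solution minimizes $J_{\mathbf y}$ once $\Lambda$ exceeds its Lagrange multipliers. There are finitely many labelings, so one threshold serves for all of them. Every mistake then has $u_k(\hat w)=0$, and by (a) there are at most $d$ mistakes.

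**Lemma 3.** *If $\mathbf y\ne\mathbf y'$, then some $k$ has $y_k\ne y'_k$ and $z_k(\mathbf y)=z_k(\mathbf y')$.*

*Proof.* Suppose not. Let $w,w'$ be the two minimizers and let $D=\{k:y_k\ne y_k'\}$. Each $k\in D$ is then correct under both labelings or a mistake under both.

Delete the terms of the first kind from both objectives, obtaining $\tilde J_{\mathbf y}$ and $\tilde J_{\mathbf y'}$. The deleted terms vanish near the respective minimizers, so $w$ and $w'$ still minimize them.

For $k$ of the second kind, $y_ku_k(w)\le0$, so term $k$ of $\tilde J_{\mathbf y'}$ vanishes at $w$. Therefore $\tilde J_{\mathbf y'}(w)\le\tilde J_{\mathbf y}(w)$. Together with the symmetric inequality, this gives

$$
\tilde J_{\mathbf y}(w')\le\tilde J_{\mathbf y'}(w')\le\tilde J_{\mathbf y'}(w)\le\tilde J_{\mathbf y}(w).
$$

Strict convexity implies $w=w'$. Consequently no $k\in D$ is correct under both labelings, and $u_k(w)=0$ throughout $D$.

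The optimality condition for $J_{\mathbf y}$ is $w=\sum_k\alpha_k\mathbf x_k$, where $y_k\alpha_k$ equals $0$ if $y_ku_k(w)>0$, equals $\Lambda$ if $y_ku_k(w)<0$, and lies in $[0,\Lambda]$ otherwise. Let $\alpha'$ be the coefficients for $\mathbf y'$.

The two coefficient vectors agree wherever $u_k(w)\ne0$, and hence everywhere by (a). For $k\in D$, the sign constraints force $\alpha_k=0$. So $w=\hat w^{-k}$ and $u_k(\hat w^{-k})=0$, contradicting (b). $\square$

### C.2 Ordered encoders

First let $m=1$. Index the examples by strings $\xi\in\{0,1,2,3\}^\ell$. Let $\xi^1$ be the integer with base-4 digits $\xi$. Let $\xi^2$ be the integer obtained after swapping the digits $0\leftrightarrow1$ and $2\leftrightarrow3$. For a uniformly random string $\zeta$, set

$$
y_\xi=\operatorname{sign}\big[(\xi^1-\zeta^1-\tfrac12)(\xi^2-\zeta^2-\tfrac12)\big].\tag{11}
$$

These targets are separable in the features $(1,\xi^1,\xi^2,\xi^1\xi^2)$. For $\xi\ne\zeta$, the target depends only on the first pair of differing digits. It is $-1$ if that pair is $\{0,1\}$ or $\{2,3\}$, and $+1$ otherwise.

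Fix the randomness of an ordered encoder, a level $j$, and the first $j-1$ digits of $\zeta$. This prefix determines the targets of all examples that do not share it. It therefore determines the first example $\xi$ with this prefix that the encoder processes, as well as the code of $\xi$.

Among the values $\zeta_j\ne\xi_j$, one gives $y_\xi=-1$ and two give $y_\xi=+1$. So with probability at least $1/4$, there is a mistake on an example that first differs from $\zeta$ at digit $j$. These examples are distinct for different $j$, which gives at least $\ell/4$ expected mistakes.

For general $m$, place $m$ independent copies in orthogonal coordinates. Apply the argument to each copy, conditionally on the others. The total is at least $m\ell/4$, proving part 2.

For part 3, forecast $y_k=z_k$ with probability $1-\rho/n$. By Theorem 1, the entropy of $\mathbf y$ in bits is at most $nh_2(\rho/n)\le\rho\log_2(en/\rho)$, where $h_2$ is the binary entropy. In any fixed order, predict the conditionally more likely target. Since $\min(t,1-t)\le h_2(t)/2$, the expected number of mistakes is at most half of this entropy. $\square$

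### C.3 Oblivious trees

Replace the splitting features by their integer ranks $x^1,\dots,x^D$, so that the thresholds $t_j$ can be taken to be half-integers. For $A\subseteq\{1,\dots,D\}$, let $s_A\in\{\pm1\}$ be the label of the leaf where $x^j>t_j$ exactly for $j\in A$. With $B=4^D$, consider

$$
\sum_As_A\prod_{j\in A}B^{\,x^j-t_j}.
$$

The term of the true leaf exceeds every other term in absolute value by a factor of at least $\sqrt B=2^D$. It therefore determines the sign of the sum. So the targets are separable in the $2^D$ features $\prod_{j\in A}B^{x^j}$, and part 1 of Theorem 3 applies. The lower bound holds because (11) is an oblivious tree of depth 2. $\square$

## D Proof of Theorem 4

**The encoder.** Put $\tau=\varepsilon/12$ and $m=\lceil2\tau^{-2}\ln(nM)\rceil$. Split the examples at random into $M$ groups $D_i$ of nearly equal size, and give $D_i$ the default code $i$. Write $\langle\cdot,\cdot\rangle_{D_i}$ for the average product over $D_i$. Say that $\eta$ *fits* $D_i$ if

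$$
|\langle\eta',\mathbf y\rangle_{D_i}-\langle\eta',\eta\rangle_n|\le\tau\quad\text{for all }\eta'\in\Theta .
$$

Call $i$ a claimant if some member of $\Theta_i$ fits $D_i$. Let $\eta^i$ be the first such member in a fixed enumeration.

An audit of $i$ draws $m$ examples with replacement from each other group. It succeeds if, in each of these groups, the sample average of $\eta^i_ky_k$ is at least $\|\eta^i\|_n^2-4\tau$. Let $F_i$ be its success probability, with $F_i=0$ if $i$ is not a claimant.

A successful audit defines a certificate on $D_i$ and the drawn examples, and it gives code $i$ to all remaining examples. Its weight is the probability of the draws divided by $1+1/n$.

**No leakage.** Fix any split and any $\mathbf y$. Let $i\ne j$ be claimants with $\|\eta^i\|_n\ge\|\eta^j\|_n$. Separation gives $\langle\eta^i,\eta^j\rangle_n\le\|\eta^i\|_n^2-\varepsilon/2$. Since $\eta^j$ fits $D_j$,

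$$
\langle\eta^i,\mathbf y\rangle_{D_j}\le\|\eta^i\|_n^2-5\tau .
$$

Hoeffding's inequality gives $F_i\le e^{-m\tau^2/2}\le1/(nM)$. This applies to every claimant except one of smallest norm. Hence $\sum_iF_i\le1+1/n$, and Lemma 1 applies.

**Accuracy.** Let the true mean vector be $\eta\in\Theta_i$. Apply Hoeffding's inequality to the targets, and its version for sampling without replacement to the groups. The probability that $\eta$ fails to fit some group is at most

$$
4M|\Theta|\,e^{-\lfloor n/M\rfloor\tau^2/8}\le1/n,
$$

provided $C$ is large enough. If $\eta$ fits all groups, then $i$ is a claimant, and for every $j$,

$$
\langle\eta^i,\mathbf y\rangle_{D_j}\ge\langle\eta^i,\eta\rangle_n-\tau\ge\langle\eta^i,\mathbf y\rangle_{D_i}-2\tau\ge\|\eta^i\|_n^2-3\tau .
$$

So $F_i\ge1-1/n$, and a certificate for $i$ is chosen with probability at least $1-2/n$. The expected number of wrong codes is at most $Mm+3$. This proves part 1.

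**Ordered encoders.** Let $r=\lceil\delta n\rceil$, and draw $\mathbf x_1,\dots,\mathbf x_n$ uniformly from $\mathbb F_2^r$. For $w\in\mathbb F_2^r$, put $\eta^w_k=(-1)^{\langle w,\mathbf x_k\rangle}$. Partition these vectors according to $w_1$.

The probability that two of them differ in fewer than $n/4$ positions is at most $2^re^{-n/8}$. The probability that $(1,0,\dots,0)$ is a sum of at most $\gamma n$ of the $\mathbf x_k$ is at most $2^{nh_2(\gamma)-r}$. Choose $\delta$ small, and then $\gamma\in(0,1/2)$ with $h_2(\gamma)<\delta$. For large $n$, some choice of features avoids both events and satisfies the assumptions of part 1 with $\varepsilon=1$.

Now let $w$ be uniform. Given any adaptively chosen set of at most $\gamma n$ targets, the bit $w_1$ is still uniform. Each of the first $\lfloor\gamma n\rfloor$ codes of an ordered encoder is therefore wrong with probability at least $1/2$. This proves part 2. $\square$
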